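\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newtheorem{Def}{Definition}
\newtheorem{Rema}{Remark}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\CC{{\mathbb C}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\one{{\mathbf 1}}

\begin{document}

\begin{frontmatter}

\title{The MacKay effect beyond the Turing threshold: Closed rings for dense rays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tamekue, Prandi and Chitour described the MacKay effect by a linear, weakly coupled neuronal field. We treat every coupling strength, including those above the Turing threshold, for any balanced difference-of-Gaussians kernel and any bounded $C^1$ response function whose slope is positive and maximal at rest. We assume that the rays of the stimulus are dense enough, depending on the other parameters. We prove that in every stationary state with the angular period of the stimulus, the illusory component contains infinitely many closed black and white rings, with bounded gaps in cortical coordinates. For energy minimisers in this class, we find the coupling that separates exponentially damped rings from undamped ones in the limit of dense rays. We also prove uniqueness and global exponential stability, without periodicity assumptions, up to an explicit coupling that exceeds the Turing threshold for the usual sigmoids.
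\end{abstract}

\end{frontmatter}

\section{Introduction}

An observer who fixates a fan of thin black and white rays soon perceives circular contours that cross them at right angles. This effect was reported by \cite{mackay1957}. The retino-cortical map $re^{i\theta}\mapsto(x_1,x_2)=(\log r,\theta)$ sends rays to horizontal lines and circles to vertical lines of the primary visual cortex (V1). A cortical description of the effect must therefore produce vertical stripes from an input made mostly of horizontal ones.

We study this question for the equation of \cite{amari1977},
\begin{equation}\label{NF}\tag{NF}
\frac{\partial a}{\partial t}=-a+\mu\,\omega\ast f(a)+I,
\end{equation}
where $a$ is the activity in V1, $\omega$ is a difference of Gaussians (DoG), $f$ is the response function and $\mu>0$ is the coupling strength. The ``MacKay rays'' are represented by
\begin{equation}\label{input}
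\begin{gathered}
I(x)=P(x_2)+\varepsilon H(-x_1),\\
P(x_2)=A\cos(2\pi\lambda x_2).
\end{gathered}
\end{equation}
Here $A>0$ is the contrast and $\lambda>0$ the density of the rays. The Heaviside term, with $\varepsilon>0$, accounts for the fovea. Two values of $\mu$ are classical: the contraction bound $\mu_0=\|\omega\|_1^{-1}$, and the Turing threshold $\mu_c\ge\mu_0$, at which the unstimulated field starts to form patterns \citep{ermentrout1979}.

The main theorem of \cite{tamekue2022} concerns $f(s)=s$, one particular kernel, and $\mu=1$, for which $\mu_0=2$ and $\mu_c=4$. It states that the stationary state is a multiple of $P$ plus a function of $x_1$ whose zeroes in $(0,\infty)$ form a discrete set. A residue computation locates these zeroes and shows that the oscillation is exponentially damped.

We extend this theorem to nonlinear responses and to \emph{every} $\mu>0$, with no smallness condition on $A$ or $\varepsilon$. In return we take $\lambda$ large, depending on the other parameters, and consider states with the period $1/\lambda$ of the stimulus. Under these two restrictions we obtain the following.
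\begin{itemize}
\item Every stationary state is the response to $P$ plus an almost radial term, which has closed rings of both signs with bounded gaps (Theorem~\ref{thm:rings}).
\item There is a threshold $\mu_*\ge\mu_c$, given by a one-dimensional variational formula, such that the rings of energy minimisers are exponentially damped if $\mu<\mu_*$ and undamped if $\mu>\mu_*$. For large $\mu$ they are stronger than the rays throughout the periphery (Theorem~\ref{thm:threshold}).
\item Below an explicit $\mu_1\in[\mu_c,\mu_*]$, the stationary state is unique and attracts all bounded initial data, periodic or not (Theorem~\ref{thm:stability}). For the usual sigmoids $\mu_1>\mu_c$, and $\mu_1\to\infty$ as $A\to\infty$.
\end{itemize}

Dense rays act on the nonlinearity as a dither, replacing $f$ by an averaged response. This idea comes from control theory \citep{zames1976}, and noise has a similar effect in neuronal fields \citep{touboul2011}. Averaging alone does not describe the rings, whose amplitude may fall far below the averaging error. We control them by a doubling inequality and a rescaling argument, in the manner of unique continuation theory \citep{garofalo1986}. The doubling inequality rests on a Carleman estimate obtained by exponential conjugation; see \cite{liu2026} for this device for convolutions on $\Z$. The energy we use is that of \cite{hopfield1984} and \cite{french2004}.

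Let us finally compare with other work on the effect. \cite{tamekue2023} give the full proof of the linear theorem and discuss nonlinear responses. \cite{bolelli2024} allow flickering inputs, expand the linear response for DoG kernels with a rational ratio of variances, and compare the nonlinear and linear dynamics for small inputs. For inputs such as \eqref{input}, both papers assume $\mu<\mu_0$. \cite{nicks2021} derive amplitude equations near $\mu_c$ for a different model, whose input is state-dependent and not localised. We know of no earlier result for \eqref{NF} and \eqref{input} with $\mu\ge\mu_c$.

\subsubsection{Notation.}
We write $\|\cdot\|_p$ for Lebesgue norms, $L^\infty_c(\R)$ for the bounded functions with compact support, and $\widehat w(\xi)=\int w(x)e^{-2\pi i\langle x,\xi\rangle}dx$. We set $H=\one_{(0,\infty)}$. For $\tau>0$ and $x\in\R^d$, $d\in\{1,2\}$, let
\[
\|w\|_{\tau,x}=\|e^{-\tau|\cdot-x|}w\|_2 .
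\]
If $|k|$ is bounded by a Gaussian, the triangle, Young and Cauchy--Schwarz inequalities give
\begin{equation}\label{weights}
\begin{gathered}
\|w\|_{\tau,y}\le e^{\tau|x-y|}\|w\|_{\tau,x},\\
\|k\ast w\|_{\tau,x}+|(k\ast w)(x)|\le C_{k,\tau}\|w\|_{\tau,x}.
\end{gathered}
\end{equation}
A function on $\R^2$ is called \emph{periodic} if it has period $1/\lambda$ in $x_2$. It then lives on the cylinder $\cC=\R\times(\R/\lambda^{-1}\Z)$, with measure $d\nu=\lambda\,dx_1dx_2$. Its angular mean is
\[
\overline w(x_1)=\lambda\int_0^{1/\lambda}w(x_1,x_2)\,dx_2 .
\]
``For $\lambda$ large'' means for $\lambda\ge\lambda_0$. The number $\lambda_0$ and the constants $C$ may depend on $\omega,f,A,\varepsilon,\mu$ and on auxiliary parameters already fixed. They never depend on $\lambda$ or on the state considered.

\section{Neuronal fields equations}

\subsection{Assumptions on model parameters}

Unless stated otherwise, $f\in C^1(\R)$ is bounded, $f(0)=0$ and $0<f'\le f'(0)=1$. It need not be odd. We put $\Delta=\sup f-\inf f$.

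Let $G_\varsigma(s)=(2\pi\varsigma^2)^{-1/2}e^{-s^2/(2\varsigma^2)}$. For arbitrary $\sigma>0$ and $\kappa>1$, the kernel is
\[
\omega(x)=G_\sigma(x_1)G_\sigma(x_2)-G_{\kappa\sigma}(x_1)G_{\kappa\sigma}(x_2).
\]
We also use $\omega_1=G_\sigma-G_{\kappa\sigma}$ and $\Gamma=G_\sigma+G_{\kappa\sigma}$. Both $\omega$ and $\omega_1$ are balanced, that is, they have integral zero. Their Fourier transforms equal
\[
e^{-2\pi^2\sigma^2|\xi|^2}-e^{-2\pi^2\kappa^2\sigma^2|\xi|^2}\ge0,
\]
whose maximum is by definition $1/\mu_c$.

For $k\in\{\omega,\omega_1\}$ we have
\begin{equation}\label{Mbeta}
\|k\ast w\|_{\beta,x}\le M_\beta\|w\|_{\beta,x},\qquad \lim_{\beta\to0}M_\beta=\frac1{\mu_c}.
\end{equation}
Indeed, convolution with $k$ has norm $1/\mu_c$ on $L^2$, and conjugating it by the weight changes it by an operator of norm at most $\int|k(y)|(e^{\beta|y|}-1)dy$. We also note that, for every interval $J$,
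\begin{equation}\label{boundary}
\int_J\int_{\R\setminus J}\Gamma(s-s')\,ds'ds\le\int_\R|s|\Gamma(s)\,ds .
\end{equation}

The \emph{averaged response function} is
\[
F(s)=\int_0^1\big[f(s+A\cos2\pi\theta)-f(A\cos2\pi\theta)\big]d\theta .
\]
It does not depend on $\lambda$, and satisfies $F(0)=0$ and $0<F'\le1$. We set $p=F'(0)$ and $p^*=\sup F'$.

\subsection{Mathematical preliminaries}

\begin{Def}[Stationary state]
A stationary state is a bounded function $a$ with $a=I+\mu\,\omega\ast f(a)$ on $\R^2$.
\end{Def}

The density of the rays enters through
\[
\eta=2\sum_{n\ge1}e^{-2\pi^2\sigma^2\lambda^2n^2},
\]
which tends to $0$ as $\lambda\to\infty$. Define the quadratic forms
\[
Q(w)=\int_{\cC}w\,(\omega\ast w)\,d\nu,\qquad Q_1(v)=\int_\R v\,(\omega_1\ast v).
\]

\begin{lem}\label{lem:mean}
If $w$ is bounded and periodic, then $\overline{\omega\ast w}=\omega_1\ast\overline w$ and
\[
|(\omega\ast w)(x)-(\omega_1\ast\overline w)(x_1)|\le\eta\,(\Gamma\ast\overline{|w|})(x_1).
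\]
If $w\in L^2(\cC)$, then $Q(w)\ge Q_1(\overline w)\ge0$.
\end{lem}
\begin{pf}
The identity follows from Fubini's theorem. By Poisson's formula,
\[
\sum_{j\in\Z}G_\varsigma(y+j/\lambda)=\lambda\sum_{n\in\Z}e^{-2\pi^2\varsigma^2\lambda^2n^2}e^{2\pi in\lambda y}.
\]
For $\varsigma\ge\sigma$ this differs from $\lambda$ by at most $\lambda\eta$, which gives the pointwise bound. The last claim follows from Plancherel's theorem on $\cC$, since $\widehat\omega\ge0$.
\end{pf}

Suppose that $2\mu\eta<1$. By Lemma~\ref{lem:mean}, $b\mapsto P+\mu\,\omega\ast f(b)$ is a contraction on bounded periodic functions of $x_2$ alone. Its fixed point $a_F(x_2)$ is the \emph{funnel state}, the response to the rays without the foveal term. It satisfies $\overline{a_F}=0$.

Let $a$ be a periodic stationary state. We apply Lemma~\ref{lem:mean} to $f(a)$ and $f(a_F)$, after subtracting the constant $(\sup f+\inf f)/2$, and get
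\begin{equation}\label{close}
|a-P-\overline a|\le\mu\eta\Delta,\qquad|a_F-P|\le\mu\eta\Delta .
\end{equation}
The first bound does not require $2\mu\eta<1$.

When $\mu$ is large, the contraction principle no longer provides a stationary state for the input \eqref{input}, so we minimise an energy. For real numbers $a,b,y$, let
\[
D(b,a)=\int_a^b(s-a)f'(s)\,ds\ge0,
\]
and note that
\begin{equation}\label{three}
D(b,y)-D(a,y)=D(b,a)+(a-y)(f(b)-f(a)).
\end{equation}
Formally, the energy of $b$ is $\int D(b,I)\,d\nu-\frac\mu2Q(f(b))$. By \eqref{three}, the next definition says that no compactly supported change on $\cC$ lowers it.

\begin{Def}[Ground state]
A periodic stationary state $a$ is a ground state if
\begin{equation}\label{ground}
\frac\mu2\,Q(f(b)-f(a))\le\int_{\cC}D(b,a)\,d\nu
\end{equation}
whenever $b-a$ is bounded with compact support in $\cC$. It is spectrally stable if
\begin{equation}\label{spectral}
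\mu\,Q(f'(a)\varphi)\le\int_{\cC}f'(a)\varphi^2d\nu\qquad\forall\varphi\in L^2(\cC).
\end{equation}
\end{Def}

Condition \eqref{spectral} means that the linearisation of \eqref{NF} on $L^2(\cC)$ has no positive spectrum. It follows from \eqref{ground} by taking $b=a+\theta\varphi$, letting $\theta\to0$, and using density.

\begin{prop}\label{prop:existence}
A ground state exists for all $\mu,\lambda>0$.
\end{prop}
\begin{pf}
Let $\Phi$ be the Legendre transform of $s\mapsto\int_0^sf$. It is nonnegative, convex, lower semicontinuous, and infinite outside $[\inf f,\sup f]$. Moreover $\Phi(f(s))=D(s,0)$, and $f(y)$ is the only minimiser of $v\mapsto\Phi(v)-yv$.

Let $S_n=\{|x_1|<n\}\subset\cC$. For $v\in L^2(S_n)$, extended by zero, consider
\[
\int_{S_n}(\Phi(v)-Iv)\,d\nu-\frac\mu2Q(v).
\]
Functions of finite energy are uniformly bounded. The integral is weakly lower semicontinuous, and $Q$ is given by a compact operator on $L^2(S_n)$. Hence a minimiser $v_n$ exists. With $a_n=I+\mu\,\omega\ast v_n$, its minimality reads
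\[
\frac\mu2Q(v-v_n)\le\int_{S_n}\!\big[\Phi(v)-\Phi(v_n)-a_n(v-v_n)\big]d\nu .
\]
For $v=f(a_n)\one_{S_n}$, the integrand is negative wherever $v\ne v_n$. Since $Q\ge0$, it follows that $v_n=f(a_n)\one_{S_n}$.

Now let $\varphi$ be bounded and supported in $S_n$. The choice $v=f(a_n+\varphi)\one_{S_n}$ gives \eqref{ground} for the pair $a_n$, $a_n+\varphi$. The functions $a_n-I$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges locally uniformly. By dominated convergence, the limit of $a_n$ is a stationary state satisfying \eqref{ground}.
\end{pf}

\subsection{Binary representation of patterns}

As in \cite{tamekue2022}, a function $w$ is drawn black where $w>0$ and white elsewhere. The line $\{x_1=s\}$ corresponds to the circle of radius $e^s$ in the visual field. We call it a \emph{black ring} of $w$ if $w>0$ on the whole line, and a \emph{white ring} if $w<0$ on the whole line. The \emph{illusory component} of a stationary state $a$ is $a-a_F$.

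\section{MacKay effect at every coupling}\label{s:rings}

\begin{thm}\label{thm:rings}
Let $\mu,A,\varepsilon>0$ be arbitrary. There are $\lambda_0,C,L,N>0$ such that the following holds for $\lambda\ge\lambda_0$. Periodic stationary states exist, and each of them has the form
\begin{equation}\label{decomposition}
a(x)=a_F(x_2)+g(x_1)+\rho(x),\qquad g=\overline a,
\end{equation}
where, with $m(t)=\max_{[t,t+1]}|g|$, for every $t\ge0$:
\begin{enumerate}
\item[(i)] $g$ has at most $N$ zeroes in $[t,t+1]$, so that $m(t)>0$;
\item[(ii)] for all $x_2\in\R$ and $s\ge0$,
\[
|\rho(t,x_2)|\le C\eta\,m(t),\quad m(s)\le Ce^{C|s-t|}m(t);
\]
\item[(iii)] there are $s_+,s_-\in(t,t+L)$ such that
\[
\pm\big(a(s_\pm,x_2)-a_F(x_2)\big)\ge m(t)/C\quad\forall x_2\in\R .
\]
\end{enumerate}
\end{thm}

Thus the illusory component has a black ring and a white ring in every peripheral band of width $L$. The number of zeroes of $g$ in $(0,T)$ lies between two positive multiples of $T$ for large $T$.

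\begin{Rema}
Theorem~\ref{thm:rings} contains the main theorem of \cite{tamekue2022}. Let $f(s)=s$ and $\mu<\mu_c$. Then $\widehat K=\mu\widehat\omega/(1-\mu\widehat\omega)$ is a Schwartz function, and the only stationary state is
\[
I+K\ast I=\frac{P(x_2)}{1-\mu\widehat\omega(0,\lambda)}+g(x_1),
\]
with $g$ independent of $\lambda$. Both terms are bounded uniformly in $\lambda$. So this is also a stationary state for an admissible bounded $f$ equal to the identity on a large interval, and the first term is $a_F$ for $\lambda$ large. Applying the theorem with one large $\lambda$ gives (i)--(iii), with $\rho=0$, for \emph{every} $\lambda>0$. We do not recover the explicit positions of the zeroes found in that paper for its choice of parameters.
\end{Rema}

We start with the equations for $g$ and $\rho$, which are defined by \eqref{decomposition}. Let $u=a-a_F$ and
\[
q=\int_0^1f'(a_F+\theta u)\,d\theta\in(0,1],\qquad v=\overline{qu}.
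\]
Then $qu=f(a)-f(a_F)$ and $u=\varepsilon H(-x_1)+\mu\,\omega\ast(qu)$. Put $r(s)=\max_{x_2}|\rho(s,x_2)|$. Lemma~\ref{lem:mean} gives
\begin{equation}\label{geq}
\begin{gathered}
g=\varepsilon H(-\,\cdot)+\tilde g,\qquad\tilde g:=\mu\,\omega_1\ast v,\\
|v-\overline q\,g|\le r,\qquad r\le\mu\eta\,\Gamma\ast(|g|+r).
\end{gathered}
\end{equation}
Since $|v|\le\Delta$, the function $g$ is bounded uniformly in $\lambda$. The function $\tilde g$ is entire and equals $g$ on $[0,\infty)$.

Fix $\tau>0$. By \eqref{weights} and \eqref{geq}, for $\lambda$ large and $t\ge0$,
\begin{equation}\label{slave}
\begin{aligned}
\|r\|_{\tau,t}+r(t)&\le C\eta\|g\|_{\tau,t},\\
\|v\|_{\tau,t}+m(t)&\le C\|g\|_{\tau,t}.
\end{aligned}
\end{equation}
Furthermore, $\overline{f'(P)}=p$ and $f'$ is uniformly continuous on bounded sets. By \eqref{close}, for each $\epsilon_0>0$ there is thus $\delta>0$ such that, for $\lambda$ large,
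\begin{equation}\label{qclose}
|g(s)|\le\delta\quad\Longrightarrow\quad|\overline q(s)-p|\le\epsilon_0 .
\end{equation}

Theorem~\ref{thm:rings} will follow from the next doubling inequality. It says that a fixed fraction of the weighted norm of $g$ comes from a bounded neighbourhood of $t$, however small $g$ is there.

\begin{prop}\label{prop:doubling}
There are $\tau\ge1$ and $C$ such that, for $\lambda$ large, every periodic stationary state satisfies
\[
\|g\|_{\tau,t}\le C\|g\|_{\tau+1,t}\qquad\forall t\ge0 .
\]
\end{prop}

Its proof needs two lemmas. From now on, an index $n$ refers to a sequence of periodic stationary states $a_n$ with densities $\lambda_n\to\infty$.

\begin{lem}\label{lem:limit}
Let $t_n\ge0$ and $t_n\to t_\infty\in[0,\infty]$. Along a subsequence, $\tilde g_n(t_n+\cdot)$ converges locally uniformly on $\CC$ to an entire function $h$, bounded on $\R$. If $t_\infty<\infty$, then $h\not\equiv0$. If $t_\infty=\infty$, then $h=\mu\,\omega_1\ast F(h)$.
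\end{lem}
\begin{pf}
Convergence follows from $|v_n|\le\Delta$ and Montel's theorem. By \eqref{close}, $v_n-F(g_n)\to0$ uniformly. Dominated convergence gives
\[
h=\mu\,\omega_1\ast F\big(h+\varepsilon H(-t_\infty-\cdot)\big),
\]
where the Heaviside term is absent if $t_\infty=\infty$. If $t_\infty<\infty$ and $h\equiv0$, differentiation gives $F(\varepsilon)\omega_1\equiv0$, which is false.
\end{pf}

\begin{lem}\label{lem:carleman}
There are $C_0>0$ and a sequence $\tau_j\to\infty$ with the following property. Let $\varpi(s)$ be a positive multiple of $e^{\tau_js}$ or of $e^{-\tau_js}$. If $\varpi y,\varpi d,\varpi R\in L^2(\R)$ and
\[
y=\mu\,\omega_1\ast(py+d)+R,
\]
then $\|\varpi y\|_2\le C_0(\|\varpi d\|_2+\|\varpi R\|_2)$.
\end{lem}
\begin{pf}
The Fourier transform of $e^{\pm\tau s}\omega_1(s)$ is
\[
\Omega(\zeta)=e^\zeta-e^{\kappa^2\zeta},\qquad\zeta=\tfrac12\sigma^2(\pm\tau-2\pi i\xi)^2 .
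\]
For either sign, $\zeta$ runs over the same parabola $\Pi_\tau$, which is symmetric about the real axis. With $c_0=1/(\mu p)$, the equation becomes
\[
(c_0-\Omega)\,\widehat{\varpi y}=p^{-1}\Omega\,\widehat{\varpi d}+c_0\,\widehat{\varpi R}.
\]
By Plancherel's theorem, it suffices to bound $|\Omega-c_0|$ from below on $\Pi_{\tau_j}$, uniformly in $j$. By symmetry we consider only $\operatorname{Im}\zeta\ge0$.

Choose $\alpha_0$ such that $|\Omega-c_0|\ge c_0/2$ for $|\operatorname{Re}\zeta|\ge\alpha_0$. For $|\alpha|\le\alpha_0$, the point of $\Pi_\tau$ with real part $\alpha$ has imaginary part
\[
\sigma^2\tau^2\sqrt{1-2\alpha/(\sigma\tau)^2}=\sigma^2\tau^2-\alpha+O(\tau^{-2}).
\]
The segments $\{\alpha+i(\vartheta-\alpha):|\alpha|\le\alpha_0\}$, $\vartheta>0$, are pairwise disjoint, and $\Omega-c_0$ has countably many zeroes. So we can fix $\vartheta$ such that $|\Omega-c_0|\ge2c>0$ on the corresponding segment.

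By Dirichlet's approximation theorem, there are integers $n_j\to\infty$ with $\operatorname{dist}(\kappa^2n_j,\Z)\to0$. Define $\tau_j$ by $\sigma^2\tau_j^2=\vartheta+2\pi n_j$. On the strip $|\operatorname{Re}\zeta|\le\alpha_0$, the derivative $\Omega'$ is bounded and $\Omega(\cdot+2\pi in_j)\to\Omega$ uniformly. Hence $|\Omega-c_0|\ge\min(c,c_0/2)$ on $\Pi_{\tau_j}$ for large $j$. We discard the other indices.
\end{pf}

\textbf{Proof of Proposition~\ref{prop:doubling}.}
Write $v=pg+d$, and let $C_1$ be a bound for $\|d\|_\infty+\varepsilon$ independent of $\lambda$. By \eqref{geq} and \eqref{qclose}, there is $\delta>0$ such that, for $\lambda$ large,
\begin{equation}\label{dsmall}
|d|\le\frac{|g|}{4C_0}+r\qquad\text{wherever }|g|\le\delta .
\end{equation}
Consider the closed set
\[
\Sigma=(-\infty,0]\cup\{s>0:|g(s)|\ge\delta\}.
\]

\emph{Step 1: a lower bound near $\Sigma$.} We claim that there is $c_1>0$ such that, for $\lambda$ large,
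\begin{equation}\label{near}
\|g\|_{L^2(J)}\ge c_1
\end{equation}
for every unit interval $J\subset[0,\infty)$ with $\operatorname{dist}(J,\Sigma)\le2$.

Otherwise there are $\lambda_n\to\infty$ and such intervals $J_n$ with $\|g_n\|_{L^2(J_n)}\to0$. Pick $t_n\in\Sigma_n\cap[0,\infty)$ within distance $2$ of $J_n$, and apply Lemma~\ref{lem:limit} to a subsequence. The limit $h$ vanishes on an interval, so $h\equiv0$, and therefore $t_n\to\infty$. But then $|h(0)|=\lim|g_n(t_n)|\ge\delta$, a contradiction.

The constants $C_0$, $C_1$ and $c_1$ do not depend on $j$. We can thus fix $\tau=\tau_j\ge1$ with
\begin{equation}\label{tau}
c_1e^\tau\ge4C_0C_1 .
\end{equation}
If $t\ge0$ and $\operatorname{dist}(t,\Sigma)\le2$, the proposition follows from \eqref{near} with $J=[t,t+1]$ and from the uniform bound on $g$. In the remaining case, $t$ lies in a component $(s_0,s_1)$ of $\R\setminus\Sigma$, with $0\le s_0<t-2$ and $t+2<s_1\le\infty$.

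\emph{Step 2: the left of $t$.} Let $\chi=\one_{(-\infty,t)}$, $\varpi(s)=e^{\tau(s-t)}$ and $X_-=\|\varpi\chi g\|_2$. By \eqref{geq},
\[
\chi g=\mu\,\omega_1\ast(p\chi g+\chi d)+\varepsilon H(-\,\cdot)+R,
\]
where
\[
R(s)=\mu\int_\R\omega_1(s-s')\big(\chi(s)-\chi(s')\big)v(s')\,ds' .
\]
The integrand vanishes unless $|s-s'|=|s-t|+|s'-t|$. Since $|\omega_1(s)|\le Ce^{-(\tau+2)|s|}$, the Cauchy--Schwarz inequality gives
\[
|R(s)|\le Ce^{-(\tau+2)|s-t|}\|v\|_{\tau+1,t}.
\]
By \eqref{slave}, $\|\varpi R\|_2\le C\|g\|_{\tau+1,t}$.

We now apply Lemma~\ref{lem:carleman}. On $(s_0,t)$ we use \eqref{dsmall} and \eqref{slave}. On $(-\infty,s_0)$ we use the bound $C_1$ together with $\|\varpi\|_{L^2(-\infty,s_0)}\le\varpi(s_0)$. This yields
\begin{align*}
X_-\le{}&\tfrac14X_-+C_0C_1\varpi(s_0)\\
&+C\big(\eta\|g\|_{\tau,t}+\|g\|_{\tau+1,t}\big).
\end{align*}
By \eqref{near} on $[s_0+1,s_0+2]$, we have $X_-\ge c_1e^\tau\varpi(s_0)$. Hence \eqref{tau} gives $C_0C_1\varpi(s_0)\le X_-/4$, and
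\[
X_-\le C\big(\eta\|g\|_{\tau,t}+\|g\|_{\tau+1,t}\big).
\]

\emph{Step 3: the right of $t$.} Repeat Step 2 with $\chi=\one_{(t,\infty)}$, $\varpi(s)=e^{-\tau(s-t)}$ and $X_+=\|\varpi\chi g\|_2$. There is now no Heaviside term. If $s_1<\infty$, the term $C_0C_1\varpi(s_1)$ is absorbed using \eqref{near} on $[s_1-2,s_1-1]$. If $s_1=\infty$, it does not occur. So $X_+$ obeys the same bound as $X_-$. Since $\|g\|_{\tau,t}\le X_-+X_+$ and $\eta\to0$, the proposition follows. \hfill$\square$

For the rest of this section, $\tau$ is that of Proposition~\ref{prop:doubling}. Note that $\|g\|_{\tau,t}>0$, because $g$ jumps at $0$.

\begin{lem}\label{lem:rescale}
Let $t_n\to\infty$. Along a subsequence, the functions $\tilde g_n(t_n+\cdot)/\|g_n\|_{\tau,t_n}$ converge locally uniformly on $\CC$ to an entire function $h$ that takes both signs on $\R$.
\end{lem}
\begin{pf}
Let $h_n$ and $V_n$ be $g_n(t_n+\cdot)$ and $v_n(t_n+\cdot)$ divided by $\|g_n\|_{\tau,t_n}$. By \eqref{slave}, a subsequence of $V_n$ converges weakly to some $V$ in the Hilbert space with norm $\|\cdot\|_{\tau,0}$. The entire functions $\mu\,\omega_1\ast V_n$ are then locally uniformly bounded on $\CC$ and converge pointwise. Hence they converge locally uniformly to $h=\mu\,\omega_1\ast V$. They equal $h_n$ on $[-t_n,\infty)$.

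By Proposition~\ref{prop:doubling}, for every $T>0$,
\[
1\le C\|h_n\|_{\tau+1,0}\le C\big(\|h_n\|_{L^2(-T,T)}+e^{-T}\big).
\]
Taking $T$ large shows that $h\not\equiv0$.

Suppose that $h\ge0$ on $\R$. By \eqref{geq} and \eqref{slave}, $V_n-\overline q_n(t_n+\cdot)h_n\to0$ in $L^2_{\rm loc}$, with $0<\overline q_n\le1$. Therefore $V\ge0$. Since $\partial_\varsigma G_\varsigma=\varsigma G_\varsigma''$, we have
\[
\omega_1=-k'',\qquad k=\int_\sigma^{\kappa\sigma}\varsigma\,G_\varsigma\,d\varsigma>0 .
\]
Thus $k\ast V\ge0$ and $\mu(k\ast V)''=-h\le0$. A nonnegative concave function on $\R$ is constant, so $h\equiv0$, a contradiction. The case $h\le0$ is symmetric.
\end{pf}

\textbf{Proof of Theorem~\ref{thm:rings}.}
Existence is Proposition~\ref{prop:existence}. We first show that, for suitable $N$, $C$ and for $\lambda$ large, (i) holds and
\begin{equation}\label{local}
\|g\|_{\tau,t}\le C\,m(t)\qquad\forall t\ge0 .
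\end{equation}
If not, there are $\lambda_n\to\infty$ and $t_n\to t_\infty\in[0,\infty]$ such that either $g_n$ has at least $n$ zeroes in $[t_n,t_n+1]$, or $m_n(t_n)/\|g_n\|_{\tau,t_n}\to0$. If $t_\infty=\infty$, we use Lemma~\ref{lem:rescale}. If $t_\infty<\infty$, we use Lemma~\ref{lem:limit} and the uniform bound on $\|g_n\|_{\tau,t_n}$. In both cases the limit is a nonzero entire function. Hurwitz's theorem excludes the first alternative, and the identity theorem excludes the second.

Assertion (ii) now follows from \eqref{weights}, \eqref{slave} and \eqref{local}.

Next, there is an integer $n$ such that, whenever $\lambda\ge n$ and $t'\ge n$, some $s_\pm\in(t'-n,t'+n)$ satisfy
\[
\pm g(s_\pm)\ge\|g\|_{\tau,t'}/n .
\]
Indeed, counterexamples for all large $n$ would give a limit of one sign in Lemma~\ref{lem:rescale}. Fix this $n$, and take $L=2n$ and $t'=t+n$. By \eqref{weights} and \eqref{slave},
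\[
r(s_\pm)\le C\eta\|g\|_{\tau,t'},\qquad m(t)\le C\|g\|_{\tau,t'} .
\]
For $\lambda$ large we get $\pm u(s_\pm,\cdot)\ge\|g\|_{\tau,t'}/(2n)$, which proves (iii). \hfill$\square$

\section{Damped and persistent rings}\label{s:threshold}

We now ask whether the amplitude $m(t)$ tends to zero. Let $W(s)=\int_0^syF'(y)\,dy$, and for $\psi\in L^\infty_c(\R)$ let
\[
E(\psi)=\int_\R W(\psi)-\frac\mu2\,Q_1(F(\psi)).
\]
We define three values of the coupling,
\[
\mu_1=\frac{\mu_c}{p^*},\quad
\mu_*=\inf_{\psi\ne0}\frac{2\int W(\psi)}{Q_1(F(\psi))},\quad
\mu_2=\frac{\mu_c}{p},
\]
and the largest gain of energy per unit length,
\[
\Lambda(\mu)=\limsup_{\ell\to\infty}\frac1\ell\sup\{-E(\psi):\operatorname{supp}\psi\subset[0,\ell]\}.
\]
None of these depends on $\lambda$ or $\varepsilon$. Since $|F|\le\Delta$, the number $\Lambda(\mu)$ is finite.

\begin{lem}\label{lem:thresholds}
One has $\mu_c\le\mu_1\le\mu_*\le\mu_2$, and $\mu_1\to\infty$ as $A\to\infty$. Moreover $\mu_1>\mu_c$, unless $f'\equiv1$ on an interval of length $2A$. The ratio $\Lambda(\mu)/\mu$ is nondecreasing, and it is positive exactly when $\mu>\mu_*$.
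\end{lem}
\begin{pf}
From $|F(y)|\le p^*|y|$ we get $2W\ge F^2/p^*$. Since $Q_1(v)\le\|v\|_2^2/\mu_c$, this gives $\mu_1\le\mu_*$. Replacing $\psi$ by $\theta\psi$ and letting $\theta\to0$ gives $\mu_*\le\|\psi\|_2^2/(pQ_1(\psi))$, whose infimum is $\mu_2$.

The function $F'$ is the convolution of $f'$ with the density $\pi^{-1}(A^2-y^2)^{-1/2}$ on $(-A,A)$. The $L^{3/2}$ norm of this density is $cA^{-1/3}$, with $c$ an absolute constant. By H\"older's inequality and $f'\le1$,
\[
F'(s)^3\le c^3A^{-1}\big(f(s+A)-f(s-A)\big)\le c^3\Delta/A .
\]
So $p^*\to0$ as $A\to\infty$. Also $F'$ vanishes at infinity, so $p^*\le1$ is attained at some $s$. Equality forces $f'\equiv1$ on $[s-A,s+A]$.

The ratio $\Lambda(\mu)/\mu$ is nondecreasing because $-E(\psi)/\mu$ is. If $\mu\le\mu_*$, then $E\ge0$ and $\Lambda(\mu)=0$. If $\psi$ is bounded and $T$-periodic, truncating it and using \eqref{boundary} gives
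\begin{equation}\label{periodic}
\Lambda(\mu)\ge\frac1T\int_0^T\Big[\frac\mu2F(\psi)\,\omega_1\ast F(\psi)-W(\psi)\Big].
\end{equation}
If $\mu>\mu_*$, choose $\psi_0$ with $E(\psi_0)<0$ and let $\psi=\sum_{j\in\Z}\psi_0(\cdot-jT)$. As $T\to\infty$, the integral in \eqref{periodic} tends to $-E(\psi_0)>0$.
\end{pf}

\begin{thm}\label{thm:threshold}
Let $A,\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $\mu<\mu_*$, there are $C,\beta>0$ such that, for $\lambda$ large, every ground state satisfies
\[
|a(x)-a_F(x_2)|\le Ce^{-\beta x_1},\qquad x_1\ge0 .
\]
\item[(ii)] Let $\mu>\mu_*$, and let $\lambda$ be so large that
\[
\delta_0:=\frac{2\Lambda(\mu)}{\Delta}-2\mu\eta\Delta>0 .
\]
For each $\delta\in(0,\delta_0)$ there is $L>0$ such that, for every ground state and every $t\ge0$, some $s_\pm\in(t,t+L)$ satisfy
\[
\pm\big(a(s_\pm,x_2)-P(x_2)\big)>\delta\qquad\forall x_2\in\R .
\]
\item[(iii)] If $\mu>\mu_2$ and $\lambda$ is large, then $\inf_{t\ge0}m(t)>0$ for every spectrally stable periodic stationary state.
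\end{enumerate}
\end{thm}

\begin{Rema}
In (ii), taking angular means gives $\pm g(s_\pm)>\delta$. By Theorem~\ref{thm:rings}(ii), ground states therefore have $\inf_{t\ge0} m(t)>0$ for $\mu>\mu_*$ and $\lambda$ large.

For fixed $\lambda$, the ratio $\delta_0/\mu$ is nondecreasing in $\mu$. So a density $\lambda$ for which (ii) applies at one coupling also works at all larger couplings, and $\delta_0\to\infty$ as $\mu\to\infty$. Once $\delta_0>A$, the activity $a$ \emph{itself} has black and white rings in every peripheral band of some fixed width. In the linear theory this cannot happen, because $g$ tends to zero.
\end{Rema}

\textbf{Proof of Theorem~\ref{thm:threshold}.}
\emph{(i)} We first show that for each $\delta>0$ there is $n$ such that, for $\lambda\ge n$, every ground state has $|g|\le\delta$ on $[n,\infty)$. Otherwise Lemma~\ref{lem:limit} gives ground states $a_n$, points $t_n\to\infty$, and a bounded limit $h=\mu\,\omega_1\ast F(h)$ with $|h(0)|\ge\delta$.

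Let $J=(-T,T)$, and use $b_n=a_n-(\one_Jh)(x_1-t_n)$ in \eqref{ground}. By \eqref{close}, after translation by $t_n$ we have, uniformly on $J$,
\begin{align*}
\overline{f(b_n)-f(a_n)}&\to-F(h),\\
\overline{D(b_n,a_n)}&\to hF(h)-W(h).
\end{align*}
Since $Q(w)\ge Q_1(\overline w)$, it follows that
\[
\frac\mu2Q_1(\one_JF(h))\le\int_J\big[hF(h)-W(h)\big].
\]
The equation for $h$ gives $\int_JhF(h)=\mu Q_1(\one_JF(h))+B_T$, where
\[
B_T=\mu\int_JF(h)\;\omega_1\ast(\one_{\R\setminus J}F(h)).
\]
By the definition of $\mu_*$, we obtain
\[
\Big(1-\frac\mu{\mu_*}\Big)\int_JW(h)\le E(\one_Jh)\le B_T .
\]
By \eqref{boundary}, $B_T$ is bounded, so $W(h)\in L^1(\R)$. As $h$ is Lipschitz, $h\to0$ at $\pm\infty$. Now
\[
|B_T|\le2\mu\Delta\int_{-T}^T|h(s)|\int_{T-|s|}^\infty\Gamma(y)\,dy\,ds,
\]
which tends to $0$ by dominated convergence in the variable $T-|s|$. Hence $W(h)\equiv0$ and $h\equiv0$, a contradiction.

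Since $\mu<\mu_2$, by \eqref{Mbeta} we can choose $p'>p$ and $\beta>0$ with $\mu p'M_\beta<1$. By the first part and \eqref{qclose}, there is $n$ such that $\overline q\le p'$ on $[n,\infty)$ for $\lambda$ large. For $t\ge n$, \eqref{Mbeta}, \eqref{geq} and \eqref{slave} give
\[
\|g\|_{\beta,t}\le Ce^{-\beta t}+\mu M_\beta(p'+C\eta)\|g\|_{\beta,t},
\]
where the first term accounts for the Heaviside function and for $v\one_{(-\infty,n)}$. Thus $\|g\|_{\beta,t}\le Ce^{-\beta t}$ for $\lambda$ large. By \eqref{slave} this proves (i) for $x_1\ge n$. On $[0,n]$, the uniform bound on $a-a_F$ suffices.

\emph{(ii)} Let $J=(t,t+\ell)$ and $S=\{x_1\in J\}\subset\cC$, so that $a-P=\mu\,\omega\ast f(a)$ on $S$. Here $O(1)$ denotes quantities bounded in terms of $\omega$, $f$ and $\mu$ only. All of them are estimated by \eqref{boundary}, which in particular gives $\|\omega_1\ast\one_J\|_1=O(1)$, since $\int\omega_1=0$. Set
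\[
\cE(b)=\int_SD(b,P)\,d\nu-\frac\mu2Q(\one_Sf(b)).
\]
Let $\psi$ be bounded and supported in $[t,t+\ell]$. Take $b=P+\psi(x_1)$ on $S$ and $b=a$ elsewhere, and put $w=f(b)-f(a)$. By \eqref{three},
\begin{align*}
\cE(b)-\cE(a)={}&\int_SD(b,a)\,d\nu-\frac\mu2Q(w)\\
&+\mu\int_Sw\;\omega\ast(\one_{\cC\setminus S}f(a))\,d\nu .
\end{align*}
So \eqref{ground} gives $\cE(a)\le\cE(b)+O(1)$. On $J$ we have $\overline{D(b,P)}=W(\psi)$, and $\overline{f(b)}-F(\psi)$ is the constant $\overline{f(P)}$. Lemma~\ref{lem:mean} then gives $\cE(b)\le E(\psi)+O(1)$. Since $D\ge0$, we conclude that
\begin{equation}\label{gain}
-E(\psi)\le\frac12\int_S(a-P)f(a)\,d\nu+O(1).
\end{equation}
Moreover,
\[
\int_S(a-P)\,d\nu=\mu\int_\R\overline{f(a)}\;(\omega_1\ast\one_J)=O(1).
\]
Hence in \eqref{gain} we may replace $f(a)$ by $f(a)-\inf f$, which lies in $[0,\Delta]$.

Suppose that $J$ contains no point $s_+$ as in the statement. Then $a-P\le\delta+2\mu\eta\Delta$ on $S$, by \eqref{close}. For every $\psi$ as above, we get
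\[
-E(\psi)\le\frac\Delta2(\delta+2\mu\eta\Delta)\,\ell+O(1).
\]
If $J$ contains no $s_-$, the same bound follows by using $f(a)-\sup f$. The coefficient of $\ell$ is smaller than $\Lambda(\mu)$, because $\delta<\delta_0$. Since $E$ is invariant under translations, the bound fails for some $\ell=L$ independent of $t$ and $a$.

\emph{(iii)} By \eqref{close}, $p_\lambda:=\overline{f'(a_F)}$ tends to $p$, so $\mu p_\lambda>\mu_c$ for $\lambda$ large. Fix such a $\lambda$, for which Theorem~\ref{thm:rings} also holds, and suppose that $\inf m=0$. As $m$ is positive and continuous, $m(t_j)\to0$ for some $t_j\to\infty$. By Theorem~\ref{thm:rings}(ii), $a(t_j+x_1,x_2)\to a_F(x_2)$ locally uniformly.

Test \eqref{spectral} with $\varphi(x_1-t_j)$, where $\varphi\in L^\infty_c(\R)$. By Lemma~\ref{lem:mean}, in the limit $\mu p_\lambda^2Q_1(\varphi)\le p_\lambda\|\varphi\|_2^2$. As $\varphi$ is arbitrary, $\mu p_\lambda\le\mu_c$, a contradiction. \hfill$\square$

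For $\mu<\mu_1$, neither periodicity nor minimality has to be assumed.

\begin{thm}\label{thm:stability}
Let $\mu<\mu_1$. For $\lambda$ large, \eqref{NF} has exactly one stationary state in $L^\infty(\R^2)$. Every solution with initial datum in $L^\infty(\R^2)$ converges to it exponentially in $L^\infty(\R^2)$. This state is a ground state, so Theorems~\ref{thm:rings} and~\ref{thm:threshold}(i) apply to it.
\end{thm}
\begin{pf}
In this proof $t$ denotes time. Let $a$ be a ground state and $b$ any solution. Then
\[
b(t)-I=e^{-t}(b(0)-I)+\mu\int_0^te^{s-t}\omega\ast f(b(s))\,ds .
\]
The integral term, like $a-I$, is bounded and Lipschitz in $x$, with constants depending only on $\omega,f,\mu$. The other term is eventually bounded by $1/\lambda$. We move the origin of time so that this decomposition and this bound hold for all $t\ge0$.

The difference $w=b-a$ solves $\partial_tw=-w+\mu\,\omega\ast(qw)$, where now $q=\int_0^1f'(a+\theta w)\,d\theta$. Let
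\[
q^\flat(t,x)=\lambda\int_0^{1/\lambda}q(t,x_1,x_2+y)\,dy .
\]
On each segment of integration, $a+\theta w-P$ is within $C/\lambda$ of a uniformly bounded constant. Hence $0\le q^\flat\le p^*+o(1)$ uniformly as $\lambda\to\infty$. Choose $p'>p^*$, $\beta>0$ and $\gamma\in(0,1/2)$ with $\mu p'M_\beta\le1-2\gamma$. Then $q^\flat\le p'$ for $\lambda$ large. Transferring the average to a test function $\varphi$ also gives
\begin{equation}\label{oscillation}
\Big|\int_{\R^2}(q-q^\flat)\varphi\Big|\le\lambda^{-1}\|\partial_{x_2}\varphi\|_1 .
\end{equation}

Fix $T>0$ and write $[w]=\sup_{0\le t\le T}e^{\gamma t}\|w(t)\|_\infty$. The constants below do not depend on $T$. The function
\[
z(t)=w(t)-e^{-t}w(0)=\mu\int_0^te^{s-t}\omega\ast(qw)(s)\,ds
\]
satisfies $[z]+[\partial_{x_2}z]\le C[w]$. We rewrite it as
\begin{equation}\label{duhamel}
z(t)=\int_0^te^{s-t}\big(\mu\,\omega\ast(q^\flat z)+R\big)(s)\,ds,
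\end{equation}
with $R=\mu\,\omega\ast\big((q-q^\flat)z+e^{-t}qw(0)\big)$. Applying \eqref{oscillation} to $\varphi=\omega(x-\cdot)z$ gives
\[
[R]\le C\|w(0)\|_\infty+C\lambda^{-1}[w].
\]
Let $Z$ be the supremum of $e^{\gamma t}\|z(t)\|_{\beta,x}$ over $t\le T$ and $x\in\R^2$, which is finite. By \eqref{Mbeta} and \eqref{duhamel},
\[
(1-\gamma)Z\le(1-2\gamma)Z+C[R],
\]
so $Z\le C[R]$. By \eqref{weights} and \eqref{duhamel}, $[z]\le C(Z+[R])$. Altogether,
\[
[w]\le C\|w(0)\|_\infty+C\lambda^{-1}[w].
\]
For $\lambda$ large we absorb the last term and let $T\to\infty$. This gives $\|w(t)\|_\infty\le Ce^{-\gamma t}\|w(0)\|_\infty$. Uniqueness follows by taking $b$ stationary.
\end{pf}

\section{Explicit examples}

We take $A=1$ and the kernel of \cite{tamekue2022}, namely $2\pi^2\sigma^2=1$ and $\kappa^2=2$. Then $\mu_c=4$, and $\widehat{\omega_1}$ is maximal at $\xi_c=\sqrt{\log2}$.

First let $f(s)=\int_0^se^{-y^2/2}dy$. By symmetry,
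\[
F'(s)=e^{-s^2/2}\;\overline{\cosh(sP)\,e^{-P^2/2}}\le p,
\]
because $\cosh(sP)\le e^{s^2/2}$. So $p^*=p=e^{-1/4}I_0(1/4)$, where $I_0$ is the modified Bessel function, and
\[
\mu_1=\mu_*=\mu_2=\frac{4e^{1/4}}{I_0(1/4)}\approx5.06 .
\]
This single value separates the two regimes. For each smaller coupling and $\lambda$ large, all bounded solutions converge to one state with damped rings. For each larger coupling and $\lambda$ large, spectrally stable periodic states exist and all of them have undamped rings.

Next let $f=\tanh$, so that $\Delta=2$, and let $\lambda=5/2$, the density used in the MacKay simulation of \cite{tamekue2022}. Then $4\eta<0.0155$. The function $F$ is odd with $F(+\infty)=1$, and
\[
\sup W=\int_0^\infty(1-F)=\overline{\log(2\cosh P)}\le\log2+\tfrac14 .
\]
In \eqref{periodic}, take $\psi(s)=M\operatorname{sign}\cos(2\pi\xi_cs)$, keep only the first harmonic of $F(\psi)$, and let $M\to\infty$. This gives $\Lambda(\mu)\ge\mu/\pi^2-0.944$, hence
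\[
\delta_0\ge0.0858\,\mu-0.944 .
\]
At this fixed density, every ground state therefore has undamped rings in $a-P$ for all $\mu\ge12$. For all $\mu\ge23$, the activity $a$ itself has black and white rings with bounded gaps.

\section{Conclusions}

For dense rays and states with the period of the stimulus, \eqref{NF} produces closed illusory rings at every coupling strength. The coupling determines their amplitude. For ground states, the passage from damped to undamped rings occurs at $\mu_*$, which depends on the response function averaged over the rays. Although the rings already exist in the linear model, saturation is what keeps them stable between $\mu_c$ and $\mu_1$.

Several questions remain open. Apart from Theorem~\ref{thm:threshold}(ii), we give no explicit value of $\lambda_0$, and we do not treat sparse rays for nonlinear $f$. The amplitude at $\mu=\mu_*$ is not determined. For $\mu>\mu_*$, the proof of persistence does not use the foveal term: the rings are sustained by the field, and the imposed angular period fixes their orientation. We do not know whether ground states with $\mu\ge\mu_1$ are stable under perturbations that break this periodicity.

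\end{document}
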